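# On the order and the stability of parameterized multi-step Newton methods

Claude

*Autonomous unpublished manuscript*

**Keywords:** Iterative processes; Multi-step Newton's method; Frozen derivative; Stability polynomial; Order barrier

**Abstract.** We determine how much stability free parameters can add to a multi-step Newton method without lowering its order. The methods considered have constant scalar coefficients, one frozen derivative and $m$ function values, and their order must hold in every dimension. We characterize the stability polynomials compatible with the maximal order $m+1$. For real coefficients all their zeros are real. As a consequence, every real method of maximal order has a divergent orbit on some smooth planar system with $\|F'-I\|\le 0.71$ everywhere. With real coefficients, order $q>2^k$ and $k$ evaluations beyond the minimum, the largest possible number of non-real zeros is $(1-2^{-k})q+O(k+1)$. On the positive real axis the maximal order costs nothing: the optimal stability interval has length $1/\sin^2(\pi/4m)$, as it does for order two.

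## 1. Introduction and review

In the solution of a large nonlinear system, the factorization of the Jacobian is often the dominant expense, so one factorization is used for as long as possible. Implicit time stepping is a typical case. There one solves $F(u)=u-\tau f(u)-b=0$ with a matrix $J=I-\tau_0f'(\bar u)$ inherited from an earlier step. Even for linear $f$, an eigenvalue $\lambda$ of $f'$ produces the eigenvalue $(1-\tau\lambda)/(1-\tau_0\lambda)$ of $J^{-1}F'$. This number is real for diffusion and in general non-real for dispersive equations. A good method should have high order when $J$ is exact and should still converge when it is not.

Let $B_1,B_2$ be Banach spaces and let $F:\Omega\subseteq B_1\to B_2$ be continuously differentiable, with $F(p)=0$ and $F'(p)$ invertible. Ahmad, Tohidi and Carrasco [1] proposed the following iteration $x\mapsto y_m$, where $J=F'(x)$ and $\theta\ne0$:

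$$
\text{Base part}\to\begin{cases}y_1=x-\theta^{-1}J^{-1}F(x),\\ y_2=x-(1+\theta-\theta^2)J^{-1}F(x)-\theta^2J^{-1}F(y_1),\end{cases}\tag{1}
$$

$$
\text{Multi-step part}\to\quad y_{i+1}=y_i-J^{-1}F(y_i),\qquad i=2,\dots,m-1.\tag{2}
$$

Its order is $m+1$ for every $\theta$. The case $\theta=1$ is due to Traub [2] and Shamanskii [3], and the base part appears in Ezquerro and Hernández [4]. Amat, Argyros, Busquier, Hernández-Verón and Yañez [5] gave sufficient conditions for local and semilocal convergence, allowing a complex $\theta$ in the local analysis. They were motivated by an experiment of [1] on a Zakharov system, in which $\theta=2$ converges and $\theta=1$ diverges. This suggests asking how much can be gained by parameters that leave the order unchanged.

To answer this, we leave all the coefficients free. An *$m$-step method* over $\mathbb K=\mathbb R$ or $\mathbb C$ is a map $x\mapsto y_m$ given by

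$$
y_0=x,\qquad J\phi_j=F(y_j),\qquad y_i=x-\sum_{j=0}^{i-1}\alpha_{ij}\phi_j,\quad i=1,\dots,m,\tag{3}
$$

with constants $\alpha_{ij}\in\mathbb K$. It has *order $q$* if, for $J=F'(x)$,

$$
\|y_m-p\|=O(\|x-p\|^q)\tag{4}
$$

for every $d$ and every polynomial map $F:\mathbb K^d\to\mathbb K^d$ with $F(p)=0$ and $F'(p)$ invertible. Thus "order $q$" means order at least $q$, and complex methods are meant for holomorphic maps.

Applied with $J=1$ to $F(u)=zu$, the method gives $y_m=P(z)x$. We call $P$ its *stability polynomial*. If $J$ is held fixed, the derivative of $x\mapsto y_m$ at $p$ is $P(J^{-1}F'(p))$. By Ostrowski's theorem (see [6]), the iteration then converges locally when $|P|<1$ on the spectrum of $J^{-1}F'(p)$. In finite dimension, $p$ is unstable when $|P|>1$ at an eigenvalue. For (1)–(2),

$$
P(z)=(1-z)^{m-1}(1-\theta z),\tag{5}
$$

so the parameter moves exactly one zero of $P$.

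Without order requirements, the choice of $P$ is the classical problem of polynomial acceleration [7,8]. The conflict between order and stability is well studied for Runge–Kutta methods [9,10], from which we borrow the terminology. There, order two already forces non-real zeros and shortens the real stability interval. Barriers of another kind, for scalar root-finders with memory, are given in [11]. We know of no earlier description of the stability polynomials that the order of (3) permits.

Theorem 1 gives this description for the maximal order. All the zeros but one can be moved, but real coefficients keep them on the real axis. Theorem 2 treats every lower order and shows that each additional evaluation halves, asymptotically, the number of zeros so confined. Section 5 draws the consequences for convergence, including divergence with exact Jacobians, and Section 6 finds the best parameters for two kinds of spectrum.

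## 2. Order conditions

We first put the method in a more convenient form. Set

$$
v=-J^{-1}F(x),\qquad N(h)=h-J^{-1}\big(F(x+h)-F(x)\big),\qquad h_i=y_i-x.
$$

Then $\phi_j=h_j-v-N(h_j)$, and successive substitution turns (3) into

$$
h_i=c_iv+\sum_{j=1}^{i-1}a_{ij}N(h_j),\qquad i=1,\dots,m.\tag{6}
$$

Conversely, the identities $v=-\phi_0$ and $N(h_j)=h_j+\phi_0-\phi_j$ turn any recursion (6) into one of the form (3). A method is therefore a vector $c\in\mathbb K^m$ of *nodes* together with a strictly lower triangular $m\times m$ matrix $A=(a_{ij})$.

Let $C=\operatorname{diag}(c)$, and let $\ell u=u_m$ denote the last coordinate of $u\in\mathbb K^m$. For the test equation we have $v=-zx$ and $N(h)=(1-z)h$, so

$$
P(z)=1-z\,\ell\big(I-(1-z)A\big)^{-1}c.\tag{7}
$$

Vectors of $\mathbb K^m$ are multiplied coordinatewise. Define finite sets $T_j$ by

$$
T_1=\{c\},\qquad T_j=\{uw,\ A(uw):\ u\in T_a,\ w\in T_b,\ a+b=j\}.
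$$

Let $V_j$ be the span of $T_1\cup\dots\cup T_j$. Let $U_j$ be the span of the products $uw$ with $u\in T_a$, $w\in T_b$ and $a+b\le j$. Then $U_1=\{0\}$ and

$$
V_aV_b\subseteq U_{a+b},\qquad V_j=\mathbb Kc+U_j+AU_j.\tag{8}
$$

The following lemma adapts Butcher's use of rooted trees [12].

**Lemma 1.** *For an integer $q\ge2$, the following are equivalent.*

1. *The method has order $q$.*
2. *$\ell u=1$ for all $u\in T_1\cup\dots\cup T_{q-1}$.*
3. *$\ell c=1$, and $\ell Au=\ell u$ for all $u\in U_{q-1}$.*
4. *Estimate (4) holds for every $C^q$ map between Banach spaces over $\mathbb K$ with $F(p)=0$ and $F'(p)$ invertible.*

**Proof.** $1\Rightarrow2$. Consider the rooted trees $t$ with $|t|\le q-1$ leaves in which every inner vertex has at least two children. Put $\Phi(\bullet)=c$ and $\Phi([t_1,\dots,t_r])=A(\Phi(t_1)\cdots\Phi(t_r))$. By induction, each element of $T_j$, $j\le q-1$, is a product of vectors $\Phi(t)$ with $j$ leaves in total. It therefore suffices to prove that $\ell\Phi(t)=1$.

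Take one unknown $u_t$ for each tree, and the system

$$
u_\bullet-\epsilon=0,\qquad u_{[t_1,\dots,t_r]}-u_{t_1}\cdots u_{t_r}=0.
$$

Its solution $p_\epsilon$ has coordinates $\epsilon^{|t|}$, and its Jacobian is unipotent. The error after one iteration from $p_\epsilon+\xi$ is thus a polynomial in $(\epsilon,\xi)$. By (4), applied for each $\epsilon$, all its monomials have degree at least $q$ in $\xi$. Taking $\xi=-p_\epsilon$, we see that the error from $x=0$ is $O(\epsilon^q)$. At $x=0$ we have $J=I$, and (6) shows that the $t$-coordinate of $h_i$ is $\epsilon^{|t|}\Phi(t)_i$. Hence $\ell\Phi(t)=1$.

$2\Rightarrow3$. Both $\ell$ and $\ell A$ equal $1$ on the products that span $U_{q-1}$.

$3\Rightarrow4$. For $J=F'(x)$ we have $N(0)=0$ and $N'(0)=0$. The derivatives of $N$ up to order $q$ are bounded near $0$, uniformly for $x$ near $p$. Write $v=\epsilon\hat v$ with $\|\hat v\|=1$. Keeping $N$ and $\hat v$ fixed, expand $H=(h_i)$ and $N(H)=(N(h_i))$ in powers of $\epsilon$, with coefficients $H_j$ and $G_j$.

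We have $H_1=c\otimes\hat v$, $G_1=0$, and $H_j=AG_j$ for $j\ge2$. Each $G_j$ is a linear combination of terms $N^{(r)}(0)[H_{j_1},\dots,H_{j_r}]$, taken coordinatewise, with $r\geq2$ and $j_1+\dots+j_r=j$. By (8) and induction, $H_j\in V_j\otimes B_1$ and $G_j\in U_j\otimes B_1$. Consequently

$$
J^{-1}F(y_m)=h_m-v-N(h_m)=(\ell A-\ell)N(H)=O(\epsilon^q).
$$

Since $\epsilon=O(\|x-p\|)$, $y_m\to p$ and $F'(p)$ is invertible, (4) follows.

$4\Rightarrow1$ is immediate. $\square$

## 3. Stability analysis for the maximal order

For a polynomial $P$ we consider the conditions:

$(a_1)$ $P(z)=\prod_{i=1}^m(1-z/c_i)$ with $c_1,\dots,c_m\in\mathbb K\setminus\{0\}$.

$(a_2)$ $P(1)=0$, and no zero of $P$ has a higher multiplicity than the zero $1$.

**Theorem 1.** *No $m$-step method has order $m+2$. A polynomial is the stability polynomial of an $m$-step method over $\mathbb K$ of order $m+1$ if and only if it satisfies $(a_1)$ and $(a_2)$. Its zeros are then the nodes of the method. In particular, they are all real if the coefficients are real.*

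**Proof.** Let $S=AC$ and $w_j=S^{j-1}c$. The matrix $S$ maps $T_j$ into $T_{j+1}$, so $w_j\in T_j$. Since $S$ is strictly lower triangular, $w_{m+1}=0$, and Lemma 1 excludes order $m+2$.

*Necessity.* Suppose that the order is $m+1$, so that $\ell w_j=1$ for $j\le m$. The first $j-1$ coordinates of $w_j$ vanish, and

$$
(w_{j+1})_{j+1}=a_{j+1,j}\,c_j\,(w_j)_j.
$$

As $(w_m)_m=1$ and $c_m=1$, all the numbers $c_j$ and $(w_j)_j$ are nonzero. Thus $w_1,\dots,w_m$ is a triangular basis, and $Cw_j=\sum_{s\ge j}\gamma_sw_s$ with $\gamma_j=c_j$.

For $j<n\le m$, the vector $S^{m-n}Cw_j$ belongs to $T_{m-n+j+1}$, and $m-n+j+1\le m$. Lemma 1 gives

$$
1=\ell S^{m-n}Cw_j=\gamma_j+\dots+\gamma_n.
$$

It follows that

$$
Cw_j=c_jw_j+(1-c_j)w_{j+1},\qquad j=1,\dots,m.\tag{9}
$$

Put $\pi_j=\prod_{i\le j}(1-z/c_i)$ and $u=\sum_{j=1}^m(\pi_{j-1}/c_j)\,Cw_j$. By (9) and $ACw_j=w_{j+1}$,

$$
\big(I-(1-z)A\big)u=\sum_{j=1}^m(\pi_{j-1}w_j-\pi_jw_{j+1})=c,\qquad z\,\ell u=\sum_{j=1}^m(\pi_{j-1}-\pi_j)=1-\pi_m.
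$$

Now (7) gives $P=\pi_m$, which is $(a_1)$.

Let $r\geq1$ be the number of nodes equal to $1$. By (9) and $c_m=1$, the matrix of $C$ in the basis $(w_j)$ is a direct sum of $r$ bidiagonal blocks with nonzero subdiagonal entries. Each block has one-dimensional eigenspaces. Since $C$ is diagonalizable, no node occurs more than $r$ times. This is $(a_2)$.

*Sufficiency.* Let $r$ be the multiplicity of the zero $1$. For $l=1,\dots,r$, let $Z_l$ be the set of zeros of multiplicity at least $l$. List the elements of $Z_1$, then those of $Z_2$, and so on, ending each group with $1$. By $(a_2)$ this gives all the zeros $c_1,\dots,c_m$. Let $Z_l$ occupy the positions $n_{l-1}<i\le n_l$, where $n_0=0$. For $n_{l-1}<j\le n_l$ define

$$
(w_j)_i=\begin{cases}0,& i\le n_{l-1},\\[2pt] c_i\displaystyle\prod_{n_{l-1}<s<j}\frac{c_i-c_s}{1-c_s},& i>n_{l-1},\end{cases}
$$

and put $w_{m+1}=0$. Then $w_1=c$. For $j\le m$ we have $\ell w_j=1$, and the first nonzero coordinate of $w_j$ is the $j$th.

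Relation (9) holds by definition when $n_{l-1}<j<n_l$. When $j=n_l$, it holds because the later groups are subsets of $Z_l$, so that $w_j$ vanishes wherever $c_i\ne1$. Define $A$ by $ACw_j=w_{j+1}$. This matrix is strictly lower triangular.

Let $W_j=\operatorname{span}(w_1,\dots,w_j)$. We claim that

$$
w_iw_j\in CW_{i+j-1}\qquad(i\le j,\ i+j\le m).\tag{10}
$$

If $i\le n_1$, then $w_iw_j=Cg(C)w_j$ for a polynomial $g$ of degree $i-1$, and (9) gives the claim.

Suppose that $i>n_1$ and $n_{l-1}<j\le n_l$. Consider the vectors $u$ such that $u_s=u_t$ whenever $c_s=c_t$ and $s,t>n_{l-1}$. They form an algebra of dimension $n_l$ containing $w_1,\dots,w_{n_l}$, so this algebra is $W_{n_l}$. As $C$ is invertible, $w_iw_j\in W_{n_l}=CW_{n_l}$. Finally $n_l\le n_{l-1}+n_1\le i+j-1$, which proves (10).

From (8)–(10) we obtain by induction $U_j\subseteq CW_{j-1}$ and $V_j\subseteq W_j$ for $2\le j\le m$. Moreover, $\ell ACw_j=1=\ell Cw_j$ for $j<m$. By Lemma 1 the method has order $m+1$, and by the first part its stability polynomial is $P$. $\square$

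**Remark 1.** For the nodes $1/\theta,1,\dots,1$ the construction returns (1)–(2). For distinct nonzero nodes $c_1,\dots,c_{m-1},c_m=1$, put $\psi_j(t)=\prod_{s\le j}(t-c_s)/(1-c_s)$ for $0\le j<m$. Writing $N(H)=\sum_j Cw_j\otimes\nu_j$ in (6), we get the explicit recursion

$$
h_i=c_i\Big(v+\sum_{j=1}^{i-1}\psi_j(c_i)\nu_j\Big),\qquad
\nu_i=\frac{N(h_i)-c_i^2\sum_{j=1}^{i-1}\psi_{j-1}(c_i)\nu_j}{c_i^2\,\psi_{i-1}(c_i)},\tag{11}
$$

which stops at $h_m=v+\nu_1+\dots+\nu_{m-1}$. It has $m-1$ free parameters and needs as many evaluations and linear solves as (1)–(2), together with $O(m^2)$ vector operations.

## 4. Stability analysis for lower orders

By Theorem 1, order $q$ requires $q-1$ evaluations. We now allow $k$ more, so that

$$
m=q-1+k,\qquad q\ge2,\quad k\ge0.
$$

Zeros are counted with multiplicity. We need an elementary count.

**Lemma 2.** *Let $a_1<\dots<a_r$ be positive integers. At least $q/2^r$ of the integers $0,\dots,q-1$ lie outside all the intervals $[a_i,2a_i)$.*

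**Proof.** We use induction on $r$, the case $r=0$ being clear. If $a_r\ge q$, the last interval can be dropped. Otherwise, at least $a_r/2^{r-1}$ such integers lie below $a_r$, and $\max(0,q-2a_r)$ more lie in $[2a_r,q)$. The sum is at least $q/2^r$. $\square$

**Theorem 2.** *Consider real methods of order $q$ with $m=q-1+k$ steps.*

*(i) The stability polynomial has at most $(1-2^{-k})q+3k+2$ non-real zeros.*

*(ii) Let $k\ge1$, $q>2^k$ and $a=\lceil q/2^k\rceil$. Let $P_0$ be the stability polynomial of a real $(a-1)$-step method of order $a$. For every real polynomial $Q$ with $Q(0)=1$ and $\deg Q\le q-a$, some such $m$-step method has*

$$
P(z)=P_0(z)(1-z)^kQ(z).
$$

*In particular, more than $(1-2^{-k})q-2$ non-real zeros can occur.*

**Proof.** (i) We write $P$ in terms of the determinant of a real matrix pencil, and show that the pencil has a block triangular form with many blocks of size one.

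*Step 1: the nonzero nodes.* Let $\zeta$ be the number of zero nodes, and let $\Pi$ be the projection onto the corresponding coordinates. Put $U_j'=U_j\cap\ker\Pi$ and $V_j'=V_j\cap\ker\Pi$. We have $CV_j\subseteq U'_{j+1}$, and $C$ is injective on $\ker\Pi$. Hence

$$
\dim V_j'\le\dim U'_{j+1}.\tag{12}
$$

Let $d_j=\dim U'_{j+1}-\dim U'_j$. Then $d_1=1$, since $U_2'$ is spanned by $c^2$. Suppose that $d_j=0$ for some $2\le j\le q-1$. Then $CA$ maps $U'_j$ into itself, and on this space $\ell CAu=\ell Au=\ell u$ by Lemma 1. This gives $\ell(CA)^mc^2=1$, although $(CA)^m=0$.

So $d_j\ge1$ for $1\le j\le q-1$. On the other hand,

$$
d_1+\dots+d_{q-1}=\dim U_q'\le m-\zeta=q-1+k-\zeta.
$$

Therefore $\zeta\le k$, and $d_j>1$ for at most $k-\zeta$ of these indices.

*Step 2: the zero nodes.* The spaces $Y_j=\Pi V_j$ increase, start from $Y_1=\{0\}$ and have dimension at most $\zeta$. Call $s\geq2$ a *jump* if $Y_s\ne Y_{s-1}$. There are at most $\zeta$ jumps. Call $j\in\{1,\dots,q-1\}$ *regular* if $d_j=1$ and $j\notin[s,2s)$ for every jump $s$.

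We show that $\Pi U_j=Y_j$ for regular $j$. This is clear for $j=1$. For $j\ge2$ there is no jump in $(j/2,j]$, so $Y_j=Y_b$ with $b=\lfloor j/2\rfloor$. Since $\Pi$ is multiplicative,

$$
Y_bY_b\subseteq\Pi U_j\subseteq Y_j=Y_b.
$$

Thus $Y_b$ is closed under products. Given $u\in Y_b$, take a polynomial $g$ that interpolates $1/t$ at the nonzero coordinates of $u$. Then $u=u\cdot ug(u)\in Y_bY_b$, which proves the assertion.

Together with (12), this yields for regular $j$

$$
\dim V_j=\dim V'_j+\dim Y_j\le\dim U_j'+1+\dim\Pi U_j=\dim U_j+1.\tag{13}
$$

If both $j-1$ and $j$ are regular, then $j$ is not a jump, so $\Pi U_j=\Pi U_{j-1}$ and

$$
\dim U_j-\dim U_{j-1}=d_{j-1}=1.\tag{14}
$$

By Lemma 2 there are at least $q/2^k-1-k$ regular indices. They are obtained from $\{1,\dots,q-1\}$ by deleting at most $\zeta$ intervals and $k-\zeta$ points, so they form at most $k+1$ runs. The number $n$ of consecutive regular pairs therefore satisfies

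$$
n\ge q/2^k-2k-2.\tag{15}
$$

*Step 3: the pencil.* Let

$$
\mathcal M(z)=\begin{pmatrix}I-(1-z)A&-c\\ \ell(I-A)&0\end{pmatrix}.
$$

With $u=(I-(1-z)A)^{-1}c$, the Schur complement gives $\det\mathcal M(z)=\ell(I-A)u$. Since $(1-z)\ell Au=\ell u-1$, formula (7) becomes

$$
P(z)=(1-z)\det\mathcal M(z).
$$

In particular, $\mathcal M(0)$ is invertible.

For real $z$ and $j\le q-1$, Lemma 1 and (8) show that $\mathcal M(z)$ maps $U_j\times\mathbb R$ into $V_j\times\{0\}$. For regular $j$ these two spaces have equal dimension, by (13) and the invertibility of $\mathcal M(0)$. Choose real bases of the domain and the range adapted to the two chains of spaces with $j$ regular. In these bases $\mathcal M(z)$ is block triangular with square diagonal blocks. By (14), at least $n$ of them have size one.

Those $n$ blocks are nonzero real polynomials of degree at most one, so they have no non-real zeros. The determinants of the other blocks have total degree at most $m+1-n=q+k-n$. Now (15) proves (i).

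(ii) Here $a\ge2$ and $q\ge2^k(a-1)+1\ge a+k$. Put $n=q-a\geq k$. Let $x+g_0$ be the output of the method with polynomial $P_0$, and continue with

$$
s_0=v+N(g_0)-g_0,\qquad s_i=N(s_{i-1}),\quad i=1,\dots,k,
$$

$$
g_i=v+N(g_{i-1})+\gamma_is_k,\quad i=1,\dots,n,
$$

where the $\gamma_i$ are real. The new iterate is $x+g_n$. This is a recursion of type (6) with $(a-1)+k+n=m$ evaluations.

Let $J=F'(x)$, $h^*=p-x$ and $\epsilon=\|h^*\|$. We have $s_0=-J^{-1}F(x+g_0)=O(\epsilon^a)$. Since $N(h)=O(\|h\|^2)$, it follows that $s_k=O(\epsilon^{2^ka})=O(\epsilon^q)$. From $h^*=v+N(h^*)$ we get

$$
\|g_i-h^*\|\le O(\epsilon)\|g_{i-1}-h^*\|+O(\epsilon^q).
$$

Hence the method has order $a+n=q$ for all values of the $\gamma_i$.

For the test equation, $s_k=-z(1-z)^kP_0(z)x$ and $x+g_i=(1-z)(x+g_{i-1})+\gamma_is_k$. Therefore

$$
P(z)=P_0(z)(1-z)^k\Big[(1-z)^{n-k}-z\sum_{i=1}^n\gamma_i(1-z)^{n-i}\Big].
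$$

The bracket runs through all real polynomials of degree at most $n$ with value $1$ at $0$. One of these has at least $n-1>(1-2^{-k})q-2$ non-real zeros. $\square$

## 5. Local and global convergence analysis

We first keep $J$ fixed. The spectrum of $J^{-1}F'(p)$ is $\{1\}$ when $J=F'(p)$, and it spreads as $J$ deteriorates. We say that a method is *stable on* a set $K$ if $|P|<1$ on $K$, and we use the condition:

$(h_1)$ $K\subset\mathbb C$ is compact, connected, symmetric about the real axis, and contains $1$.

**Theorem 3.** *Suppose that $(h_1)$ holds.*

*(i) Some real method of maximal order is stable on $K$ if and only if $K$ lies in the open right half-plane.*

*(ii) Suppose that $0$ lies in the unbounded component of $\mathbb C\setminus K$. Then some complex method of maximal order is stable on $K$, and so is some real $m$-step method of order $m$. If $0$ does not lie in that component, no method is stable on $K$.*

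**Proof.** (i) By Theorem 1, a real method of maximal order satisfies

$$
|P(\mathrm iy)|^2=\prod_{j=1}^m(1+y^2/c_j^2)\ge1+y^2,\qquad y\in\mathbb R.\tag{16}
$$

So $K$ must avoid the imaginary axis, and by $(h_1)$ it lies to the right of it. Conversely, in that case $|1-\tau z|<1$ on $K$ for small $\tau>0$. Then $|(1-z)(1-\tau z)^{m-1}|<1$ on $K$ for large $m$. We split the multiple zero slightly along the real axis and apply Theorem 1.

(ii) The last assertion follows from $P(0)=1$ and the maximum principle, as in the linear theory [8].

For the others, Runge's theorem lets us approximate $1/z$ uniformly on $K$ by polynomials. This gives a polynomial $R$ with $R(0)=1$ and $|R|<1$ on $K$. Averaging $R(z)$ with $\overline{R(\bar z)}$ makes it real. Fix $n\ge2$ so large that $(1-z)R^n$ and $(1-z)^2R^n$ both have modulus less than $1$ on $K$.

After a small perturbation of the zeros of $R^n$, the first polynomial satisfies $(a_1)$ and $(a_2)$ over $\mathbb C$. For the real method, apply Theorem 2(ii) with $k=1$, $Q=R^n$ and $q=2\deg Q$. Taking the free nodes of $P_0$ distinct and large makes $P_0$ arbitrarily close to $1-z$ on $K$. $\square$

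**Remark 2.** The family (1)–(2) covers much less for large $m$. Let $K$ contain distinct points $z_1,z_2$ outside the disc $|1-z|\le1$. Since $z_2(1-\theta z_1)-z_1(1-\theta z_2)=z_2-z_1$, the quantity $\max_j|1-\theta z_j|$ has a positive lower bound independent of $\theta$. By (5), no real or complex $\theta$ gives stability on $K$ once $m$ is large.

For imaginary spectra, Theorem 2 determines the best asymptotic convergence factor per evaluation.

**Corollary 1.** *Let $K=\{\mathrm iy:\sigma_1\le|y|\le\sigma_2\}$ with $0<\sigma_1<\sigma_2$, and let $\rho=\sqrt{(\sigma_2-\sigma_1)/(\sigma_2+\sigma_1)}$. Let $E(q,k)$ be the infimum of $\max_K|P|$ over real methods of order $q$ with $q-1+k$ steps. For each fixed $k\ge0$,*

$$
\lim_{q\to\infty}E(q,k)^{1/q}=\rho^{\,1-2^{-k}}.
$$

**Proof.** Consider real polynomials $Q$ of degree at most $n$ with $Q(0)=1$. Passing to the even part of $Q$ reduces the minimization of $\max_K|Q|$ to Chebyshev's problem on $[\sigma_1^2,\sigma_2^2]$. The minimum is $2/(\rho^{2j}+\rho^{-2j})$ with $j=\lfloor n/2\rfloor$, which lies between $\rho^n$ and $2\rho^{n-1}$.

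Each factor $1-z/c$ with $c$ real has modulus at least $1$ on $K$. So Theorem 2(i) gives $E(q,k)\ge\rho^{(1-2^{-k})q+3k+2}$. For $k\ge1$ and $q>2^k$, Theorem 2(ii) with $P_0$ tending to $1-z$ gives

$$
E(q,k)\le2(1+\sigma_2^2)^{(k+1)/2}\rho^{\,q-\lceil q/2^k\rceil-1}.
$$

For $k=0$, large nodes give $E(q,0)\le(1+\sigma_2^2)^{1/2}$. $\square$

We now return to the exact method, with $J=F'(x)$ renewed at every iteration. The next condition is the center condition of [5], with a constant bound on the whole space.

$(h_2)$ $F:B_1\to B_2$ is continuously differentiable, $F(p)=0$, $F'(p)$ is invertible, and for all $u\in B_1$

$$
\|F'(p)^{-1}(F'(u)-F'(p))\|\le\omega<1.
$$

Under $(h_2)$, a step $y\mapsto y-J^{-1}F(y)$ multiplies the error by at most $2\omega/(1-\omega)$. So (1)–(2) with $\theta=1$ converges from every point when $\omega<1/3$. The following result limits what any real parameters can add.

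**Theorem 4.** *Let $1/\sqrt2<\omega<1$. For every real method of maximal order there is a $C^\infty$ map of the Euclidean plane, with bounded second derivative and satisfying $(h_2)$, for which some sequence of iterates tends to infinity.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, and complex numbers with the corresponding multiplication operators. Let $M=(1+\mathrm i)/2$. Then $|M-1|=|\overline M-1|=1/\sqrt2$ and $M/\overline M=\mathrm i$.

Applied to $u\mapsto Mu$ with $J=\overline M$, the method evaluates the map at points $\xi_0x,\dots,\xi_{m-1}x$, with constants $\xi_j$ and $\xi_0=1$. It returns $\Lambda x$, where $\Lambda=P(\mathrm i)$. By (16), $|\Lambda|\ge\sqrt2$.

The points $\xi_j\Lambda^n$, $n\in\mathbb Z$, do not accumulate in $\mathbb C\setminus\{0\}$. Choose a closed disc $D$ with center $1$ and radius $r<1$ that contains none of these points except $1$, and such that the discs $\Lambda^nD$ are disjoint. Choose $r_0>0$ so that the disc $|u|\le r_0$ misses all the discs $\Lambda^nD$ and all the nonzero points $\xi_j\Lambda^n$ with $n\ge0$.

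Let $\delta=\omega-1/\sqrt2$. Since $\int_0^1dt/t$ diverges, there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$ and satisfies $|t\chi'(t)|\le\delta$. Define

$$
F(u)=Mu+\chi\Big(\frac{|u|}{r_0}\Big)(1-M)u+\sum_{n\ge0}\chi\Big(\frac{|u-\Lambda^n|}{r|\Lambda|^n}\Big)(\overline M-M)(u-\Lambda^n).
$$

The corrections have disjoint supports, and the $n$th term of the sum has second derivative $O(|\Lambda|^{-n})$. We have $F(0)=0$ and $F'(0)=I$. Each $F'(u)$ is within $\delta$ of a convex combination of $1$, $M$ and $\overline M$, so $(h_2)$ holds.

For $n\ge0$ we have $F'(\Lambda^n)=\overline M$, and $F(u)=Mu$ at every point $u=\xi_j\Lambda^n$. The iterates starting from $1$ are therefore $\Lambda^n$. $\square$

This obstruction comes from the maximal order. A number of extra evaluations independent of the order removes it.

**Theorem 5.** *For every $\omega\in[0,1)$ there is an integer $k$ with the following property. For each $q\ge2$, some real method of order $q$ with $m=q-1+k$ steps satisfies $\|y_m-p\|\le\frac12\|x-p\|$ for all $F$ satisfying $(h_2)$ and all $x\in B_1$.*

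**Proof.** We may assume that $p=0$ and $F'(0)=I$. Put $\kappa=(1+\omega)/(1-\omega)$. Then $G=J^{-1}F$ and $N$ are $\kappa$-Lipschitz, and $\|v\|\le\kappa\|x\|$.

We begin with the method (11) of order $q$ and choose $c_1,\dots,c_{q-2}$ successively. Suppose that $\|\nu_j\|\le2^{-j}\|v\|$ for $j<i$. As $c_i\to\infty$, the numerator of $\nu_i$ is $O(c_i^{\,i})\|v\|$, with a constant that depends only on $\kappa$ and the earlier nodes. The denominator has degree $i+1$ in $c_i$. So a large $c_i$ gives $\|\nu_i\|\le2^{-i}\|v\|$. The output $y$ of this part satisfies $\|y\|\le(1+2\kappa)\|x\|$.

Call *procedure* a real map $\Psi$ of the form (3), started at an arbitrary point $y$ and using the same $J$. Compositions and affine combinations of procedures are procedures. Near any regular zero, a procedure multiplies the error by a bounded factor, so appending one does not lower the order. It remains to find a procedure, depending only on $\omega$, with $\|\Psi(y)\|\le\|y\|/(2+4\kappa)$. We use the continuation of resolvents familiar from accretive operators [13].

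For $\tau>0$, the equation $u+\tau G(u)=y$ is equivalent to $Ju+\tau F(u)=Jy$. Its left side, divided by $1+\tau$, differs from the identity by an $\omega$-Lipschitz map. Hence it has a unique solution $R_\tau(y)$. The map $R_\tau$ is $\kappa/(1+\tau)$-Lipschitz, and $R_\tau(0)=0$.

Call $\tau$ *reachable* if for each $\delta>0$ some procedure, depending only on $\omega,\tau,\delta$, satisfies $\|\Psi(y)-R_\tau(y)\|\le\delta\|y\|$ for all $y$. The number $t=1/(2\kappa)$ is reachable, by iterating the contraction $u\mapsto y-tG(u)$ from $y$.

Let $\tau$ be reachable and put $\tau'=\tau/(1-t)$. Then $R_{\tau'}(y)$ is the fixed point of the $\frac12$-contraction $u\mapsto R_\tau((1-t)y+tu)$. Iterate this map from $y$, replacing $R_\tau$ by a procedure of accuracy $\delta\le1/4$. The errors $e_n$ satisfy

$$
e_0\le(1+\kappa)\|y\|,\qquad e_{n+1}\le\tfrac12e_n+\delta(2\|y\|+e_n).
$$

Thus $e_n\le\big((3/4)^n(1+\kappa)+8\delta\big)\|y\|$, and $\tau'$ is reachable. Arbitrarily large $\tau$ are therefore reachable. Since $\|R_\tau(y)\|\le\kappa\|y\|/(1+\tau)$, the required procedure exists. $\square$

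**Remark 3.** Theorem 5 is an existence statement, and its nodes and its value of $k$ may be very large. For real methods of maximal order, the supremum of the $\omega$ for which $(h_2)$ can guarantee global convergence lies in $[1/3,1/\sqrt2]$. We do not know its exact value.

## 6. Optimal stability

We finally select the parameters for two model spectra. Let $\beta$ be the largest number such that $|P|\le1$ on $[0,\beta]$. Let $\eta$ be the largest number such that $|P(1+\mathrm iy)|\le1$ for $|y|\le\eta$. Define

$$
\beta_m=\frac1{\sin^2(\pi/4m)}\sim\frac{16m^2}{\pi^2},
$$

and let $\eta_m$ be the positive solution of $\eta^{2m}=(1+\eta^2)^{m-1}$. Taking logarithms shows that $\eta_m\sim\sqrt{m/\ln m}$.

**Theorem 6.** *(i) Every real $m$-step method of order two has $\beta\le\beta_m$. Equality holds for the method (11), of order $m+1$, whose nodes are*

$$
\beta_m\sin^2\frac{(2j-1)\pi}{4m},\qquad j=m,m-1,\dots,1.
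$$

*(ii) The supremum of $\eta$ over real $m$-step methods of order $m+1$ is $\eta_m$.*

**Proof.** (i) Order two gives $P(1)=0$, and we may assume $\beta\ge1$. The real trigonometric polynomial $f(t)=P(\beta\sin^2(t/2))$ has degree at most $m$, with $|f|\le1$ and $f(0)=1$. The Bernstein–Szegő inequality [14] states that such a polynomial satisfies $f'^2+m^2f^2\le m^2$. Hence $f$ has no zero in $|t|<\pi/(2m)$, and so $\beta\sin^2(\pi/4m)\le1$.

The listed nodes are distinct and end with $1$. They are the zeros of the Chebyshev polynomial of degree $m$ in the variable $1-2z/\beta_m$. By Theorem 1 this is the stability polynomial of the method, which gives equality.

(ii) For real $c\ne0$,

$$
\Big|1-\frac{1+\mathrm iy}{c}\Big|^2\ge\frac{y^2}{1+y^2},
$$

with equality at $c=1+y^2$. By Theorem 1, $|P(1+\mathrm iy)|^2\ge y^{2m}/(1+y^2)^{m-1}$. The right side increases with $|y|$, so $\eta\le\eta_m$.

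If $0<y<\eta_m$, distinct nodes $c_1,\dots,c_{m-1}$ close to $1+y^2$ give $|P(1+\mathrm iy)|<1$. Since $P$ has real zeros, $|P(1+\mathrm is)|$ increases with $|s|$. Hence $\eta\ge y$ for this method. $\square$

Table 1 compares these values with the best ones for (1)–(2), obtained numerically from (5). A single real parameter is optimal for $m=2$. In the remaining rows its stability boundaries shrink, whereas those of (11) grow at the same order and with the same number of evaluations and linear solves. These quantities describe the iteration near the solution with an inexact $J$; they are not radii of convergence.

**Table 1.** Best stability boundaries for real methods of order $m+1$.

| $m$ | $\beta$, best $\theta$ | $\beta_m$ | $\eta$, best $\theta$ | $\eta_m$ |
|---|---|---|---|---|
| 2 | 6.83 | 6.83 | 1.27 | 1.27 |
| 3 | 4.36 | 14.93 | 1.15 | 1.47 |
| 4 | 3.58 | 26.27 | 1.10 | 1.62 |
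| 5 | 3.20 | 40.86 | 1.08 | 1.75 |
| 10 | 2.56 | 162.45 | 1.04 | 2.25 |
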